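\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\1}{\mathbf{1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\pr}{pr}

\title{Universally optimal partitions for averaging kernels\\ of finite Markov chains}
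\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reversible Markov chain $P$ on $n$ states can be accelerated by
resampling within the blocks of a partition, at a cost governed by the
block size.  We show that, for a given block size, one partition is
nearly optimal for all Dirichlet-form criteria at once.  Call a
partition $b$-admissible if its blocks have at most $b$ states, except
for one block with at most $b\lceil\log_2n\rceil$ states.  For every
stationary distribution $\pi$ and every $b$ above a universal constant,
we construct in deterministic polynomial time a $b$-admissible
partition whose averaging kernel dominates, in the Dirichlet-form order
and up to a factor $O(1/\delta)$, that of every other $b$-admissible
partition.  Here $\delta=\min_x(1-P(x,x))$.  In the same sense it
dominates every reversible sampler with $b$ moves per state, averaging
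over any symmetry group of $\pi$, and the ideal slice sampler.  Within
the same factor we determine the best attainable spectral gap.  For
sparse $P$ it is given by a closed formula in the sorted values of
$\pi$, whatever the bottlenecks of $P$.  Both the factor $1/\delta$ and
the exceptional block are necessary for the domination theorem.
\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:introduction}

A slow Markov chain can often be repaired by letting it jump within
prescribed sets of states.  Suppose that $P$ is an ergodic kernel on
$n$ states, reversible with respect to $\pi$.  Each partition $\cO$ has
a Gibbs kernel $G_\cO$, which resamples the state from $\pi$ restricted
to its block.  Combining the two gives the averaging kernels $G_\cO P$,
$G_\cO PG_\cO$ and $A_\cO=(P+G_\cO)/2$.  We ask how much acceleration
is possible when the Gibbs update has to be cheap, and which partition
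achieves it.

These kernels come from the theory of group-averaged chains
\citep{CLW}.  \citet{LC1,LC2} optimize over two-block partitions, and
\citet{CW} select $k$ blocks by rounding bottom eigenfunctions, with
guarantees for Frobenius objectives.  That last paper is our starting
point, and it identifies three difficulties.  Different objectives
select different partitions.  The objectives do not by themselves
control mixing.  Finally, the selected blocks can be about as hard to
sample from as $\pi$ itself; see also \citet{CW2}.  Small blocks can
nevertheless be very effective: \citet{Choi} obtains an exponential
speed-up for an Ising star from the two-element orbits of a symmetry.

We therefore constrain the size of the blocks in place of their number.
An exact Gibbs update on $b$ states takes $b$ evaluations of the
unnormalized density.  Put $\ell:=\lceil\log_2n\rceil$, and call a
partition \emph{$b$-admissible} if every block has at most $b$ states,
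except possibly one block with at most $b\ell$ states.  The conditional
law on that one block can be tabulated in advance.  Write $\E_R$ for
the Dirichlet form of a kernel $R$.  For every $b$ above a universal
constant, we construct a $b$-admissible partition $\widehat\cO_b$ such
that
\[
    \E_{A_\cO}(f)\leq\frac{C}{\delta}\,\E_{A_{\widehat\cO_b}}(f)
    \qquad\text{for all $f$ and all $b$-admissible $\cO$},
\]
where $C$ is universal and $\delta=\min_x(1-P(x,x))$.  The quantity
$\delta$ is local.  For heat-bath spin dynamics with bounded local
fields it is bounded below independently of the number of spins,
however slowly the chain mixes.

The closest general results concern uniform or nearly uniform targets.
\citet{CD} and \citet{BP} accelerate doubly stochastic chains by
interleaving a permutation, and \citet{HSS} add a random matching to a
bounded-degree graph.  \citet{MSS} bound the spectra of sums of
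permuted regular graphs.  \citet[Section~6]{LT} pose the problem of
finding such accelerations for non-uniform distributions, for example
Gibbs measures.  Our theorem addresses the averaging version of this
problem.  For non-uniform targets a constant spectral gap may be out of
reach, so the optimal rate has to be identified as well as attained.
The fastest mixing Markov chain problem \citep{BDX,OZ} is different
again: it optimizes rates on a given graph and is convex.

The benchmark for bounded blocks turns out to be the ideal slice
sampler \citep{RR}, which draws uniformly from entire superlevel sets
of $\pi$.  It is known to dominate Metropolis chains under suitable
hypotheses \citep{RU}, and its spectral gap depends only on the volumes
of the level sets \citep{NRS}.  We prove a comparison in the other
direction: any reversible chain, combined with one suitable
$O(1)$-admissible partition, dominates the slice sampler up to a factor
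$O(1/\delta)$.

We make three contributions.
\begin{itemize}
\item We construct an $O(1)$-admissible partition that emulates the
slice sampler.  In particular, it matches averaging over any symmetry
group of $\pi$, however large the orbits.
\item For general $b$, we coarsen this partition to one that dominates
all $b$-admissible partitions and all reversible samplers of degree
$b$.  It is simultaneously optimal, within $O(1/\delta)$, for the
spectral gap, the log-Sobolev constant and the asymptotic variance of
every observable.
\item We identify the optimal spectral gap with that of an explicit
chain on $O(\log n)$ states.  For sparse $P$ this gives a closed
formula, and a necessary and sufficient condition on $\pi$ for small
blocks to yield a polynomial relaxation time.
\end{itemize}

Section~\ref{sec:preliminaries} introduces the forms to be compared and
states the main theorem.  Section~\ref{sec:bounded} handles bounded
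blocks and Section~\ref{sec:general} handles general $b$.  Optimal
convergence rates are derived in Section~\ref{sec:rates}, and
Section~\ref{sec:limitations} discusses sharpness and limitations.

\section{Preliminaries}
\label{sec:preliminaries}

We write $[m]=\{1,\dots,m\}$ and $(a,a']=\{a+1,\dots,a'\}$.  Intervals
of states are always intersected with the state space.  A function or
matrix evaluated on sets means the corresponding sum.  The symbols
$\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide universal constants
only.

\subsection{Reversible kernels and averaging kernels}

Throughout, $P$ is an ergodic $\pi$-reversible kernel on a set $\X$ of
$n\geq3$ states.  For a $\pi$-reversible kernel $R$, put
\[
    \E_R(f):=\frac12\sum_{x,y}\pi(x)R(x,y)\bigl(f(x)-f(y)\bigr)^2,
    \qquad
    \gap(R):=\min_{f\text{ nonconstant}}\frac{\E_R(f)}{\Var_\pi(f)}.
\]
The \emph{degree} of $R$ is the largest number of nonzero off-diagonal
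entries in a row.  We also set
\[
    c(x,y):=\pi(x)P(x,y)\1_{\{x\neq y\}},
    \qquad d(x):=c(x,\X),
    \qquad \delta:=\min_x\bigl(1-P(x,x)\bigr).
\]
Thus $c$ is symmetric and $0<\delta\pi\leq d\leq\pi$.

The Gibbs kernel $G=G_\cO$ is the orthogonal projection of
$L^2(\pi)$ onto the block-constant functions.  Hence
\[
    2\E_{A_\cO}(f)=\E_P(f)+\|f-Gf\|_\pi^2,
    \qquad
    \E_{GPG}(f)=\E_P(Gf)+\|f-Gf\|_\pi^2 .
\]
Since $\E_P^{1/2}$ is a seminorm and $\E_P\leq2\|\cdot\|_\pi^2$, it
follows that
\begin{equation}
    \E_{A_\cO}(f)\asymp\E_{GPG}(f).
    \label{eq:A-GPG}
\end{equation}

\subsection{The slice form and the sparse envelope}

Let $w$ be a positive weight on a finite set, whose elements are
labelled $1,2,\dots$ so that $w(1)\geq w(2)\geq\cdots$.  We put
$w(x)=0$ beyond the last label.  The parameter $\ell$ keeps the value
$\lceil\log_2n\rceil$ even when this set is not $\X$.  For a subset $S$
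and a partition $\cP$, define
\[
    \|f\|_w^2:=\sum_xw(x)f(x)^2,
    \qquad
    V_S^w(f):=\min_{t\in\mathbb R}\sum_{x\in S}w(x)\bigl(f(x)-t\bigr)^2,
    \qquad
    V_\cP^w:=\sum_{B\in\cP}V_B^w .
\]
We write $V_S^1$ when all weights are one.  Note that
$V_\cO^\pi(f)=\|f-G_\cO f\|_\pi^2$.  The \emph{slice form} is
\begin{equation}
    \cS^w(f):=\int_0^\infty V^1_{\{w>t\}}(f)\,dt
    =\sum_{p\geq1}\bigl(w(p)-w(p+1)\bigr)V^1_{[p]}(f).
    \label{eq:slice}
\end{equation}
From the state $x$, the ideal slice sampler draws $t$ uniformly from
$(0,\pi(x))$ and then draws a state uniformly from $\{\pi>t\}$.
Conditioning on $t$ shows that its Dirichlet form is $\cS^\pi$.

A \emph{$b$-sparse network} for $w$ is a symmetric nonnegative matrix
$\rho$ with zero diagonal, at most $b$ nonzero entries in each row, and
$\sum_y\rho(x,y)\leq w(x)$ for all $x$.  Its energy is
$\E_\rho(f):=\frac12\sum_{x,y}\rho(x,y)(f(x)-f(y))^2$.  The
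\emph{sparse envelope} is
\[
    \cM_b^w(f):=\max\Bigl\{\,\sup_{\rho\ b\text{-sparse}}\E_\rho(f),\
    \max_{|S|\leq b\ell}V_S^w(f)\Bigr\}.
\]
Both $\cS^w$ and $\cM_b^w$ are squares of seminorms and are at most
$2\|\cdot\|_w^2$.  As functions of $w$, both are nondecreasing and
homogeneous of degree one.

\begin{lemma}[Elementary comparisons]
\label{lem:basic}
The following hold for every $f$.
\begin{enumerate}
\item[(a)] For a graph of maximum degree $\Delta$,
$\sum_{\text{edges }xy}\min\{w(x),w(y)\}(f(x)-f(y))^2
\leq2\Delta\,\cS^w(f)$.
\item[(b)] For disjoint sets $T_i$,
$\sum_i(\min_{T_i}w)V^1_{T_i}(f)\leq\cS^w(f)$.
\item[(c)] If $\cP$ is $b$-admissible, then $V_\cP^w(f)\leq2\cM_b^w(f)$.
\item[(d)] For positive integers $K$ and $b$,
\[
    \cM_{Kb}^w(f)\lesssim
    K\Bigl(V^w_{[b\ell]}(f)+\sup_{\rho\ b\text{-sparse}}\E_\rho(f)\Bigr)
    \leq2K\cM_b^w(f).
\]
\end{enumerate}
\end{lemma}

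\begin{proof}
Fix $t>0$.  The sum of $(f(x)-f(y))^2$ over the edges inside $\{w>t\}$
is at most $2\Delta V^1_{\{w>t\}}(f)$.  The sum of $V^1_{T_i}(f)$ over
the sets $T_i\subseteq\{w>t\}$ is at most $V^1_{\{w>t\}}(f)$.
Integrating in $t$ proves (a) and (b).  For (c), note that $V_B^w$ is
the energy of the network $w(x)w(y)/w(B)$ on $B$.  The ordinary blocks
together therefore give one $b$-sparse network.

For (d), greedy edge coloring splits a graph of maximum degree $\Delta$
into $2\Delta$ matchings.  Hence a $Kb$-sparse network is a sum of $2K$
networks that are $b$-sparse.  Next let $S=\{y_1<y_2<\cdots\}$ have at
most $Kb\ell$ elements, and set $p(y_i):=\lceil i/K\rceil$.  Then
$p(y)\leq y$ and $p(y)\in[b\ell]$, so
\[
    V_S^w(f)\leq2\sum_{y\in S}w(y)\bigl(f(y)-f(p(y))\bigr)^2
    +2KV^w_{[b\ell]}(f).
\]
The pairs $\{y,p(y)\}$ with $p(y)\neq y$ form at most $2K+2$ matchings.
With conductances $w(y)$, each matching is a $1$-sparse network.
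\end{proof}

\subsection{The main theorem}

\begin{theorem}[Universal optimality]
\label{thm:main}
There are universal constants $b_0$ and $C$ with the following
property.  For every ergodic reversible $P$ and every integer
$b\geq b_0$, Algorithm~\ref{alg:merge} computes, deterministically and
with $n^{O(1)}$ arithmetic operations, a $b$-admissible partition
$\widehat\cO_b$ such that $\widehat A_b:=A_{\widehat\cO_b}$ satisfies
\begin{equation}
    \cS^d(f)+\cM_b^d(f)\leq C\,\E_{\widehat A_b}(f)
    \qquad\text{for all }f.
    \label{eq:main-d}
\end{equation}
Consequently,
\begin{equation}
    \E_R(f)\leq\frac C\delta\,\E_{\widehat A_b}(f)
    \qquad\text{for all }f
    \label{eq:main}
\end{equation}
whenever $R$ is one of the following kernels or a mixture of them:
\begin{enumerate}
\item[(i)] $A_\cO$ or $G_\cO PG_\cO$, where $\cO$ is $b$-admissible;
\item[(ii)] a $\pi$-reversible kernel of degree at most $b$;
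\item[(iii)] the ideal slice sampler for $\pi$;
\item[(iv)] $A_\cO$ or $G_\cO PG_\cO$, where the blocks of $\cO$ have
arbitrary sizes and $\pi$ varies by a factor of at most two on each.
\end{enumerate}
\end{theorem}

Case (iv) includes the orbit partition of every group that preserves
$\pi$.  By \eqref{eq:A-GPG}, the theorem also holds with
$G_{\widehat\cO_b}PG_{\widehat\cO_b}$ in place of $\widehat A_b$.

\section{The bounded-block case}
\label{sec:bounded}

In this section $\X=[n]$ is labelled so that $d$ is nonincreasing.  We
seek a partition on whose block-constant functions $\E_P$ dominates
$\cS^d$.  The states are cut into levels of doubling size.  A fixed
fraction of each level serves as anchors, and the other states are
attached to groups of anchors in the preceding level.  The attachments
are chosen so that the cross terms in the energy nearly cancel.

\subsection{Assignments that avoid a subspace}

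We use the upper barrier lemma of \citet[Lemma~3.3]{BSS}.  For a
symmetric matrix $\Sigma$ and $z>\lambda_{\max}(\Sigma)$, let
$\Psi_z(\Sigma):=\Tr(zI-\Sigma)^{-1}$.  For $z'>z$, put
\[
    \Xi:=\frac{(z'I-\Sigma)^{-2}}{\Psi_z(\Sigma)-\Psi_{z'}(\Sigma)}
    +(z'I-\Sigma)^{-1}.
\]
The lemma states that if $v^\top\Xi v\leq1$, then
$\lambda_{\max}(\Sigma+vv^\top)<z'$ and
$\Psi_{z'}(\Sigma+vv^\top)\leq\Psi_z(\Sigma)$.  Diagonalizing $\Sigma$
shows that $\Xi\succeq0$ and $\Tr\Xi\leq(z'-z)^{-1}+\Psi_z(\Sigma)$.

\begin{lemma}[Equitable assignment]
\label{lem:assignment}
Let $T$ be a finite set, let $k\geq1$, and put $\nu=|T|/k$.  Let
$U\subseteq\mathbb R^T$ be a subspace with $\dim U\leq3k$, and let
$\pr_U$ be the Euclidean projection onto it.  One can find in
polynomial time a map $h:T\to[k]$, with fibers of size
$\lfloor\nu\rfloor$ or $\lceil\nu\rceil$, such that
\[
    \|\pr_U(g\circ h)\|_2^2\leq(18\sqrt\nu+4)\|g\|_2^2
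    \qquad\text{for all }g\in\mathbb R^k\text{ with }\sum_ig(i)=0 .
\]
\end{lemma}

\begin{proof}
If $\nu<4$ or $U=\{0\}$, any map with these fiber sizes will do.
Otherwise put $q=\lfloor\nu-\sqrt\nu\rfloor\geq2$ and
$N=|T|-kq\geq k\sqrt\nu$.  We choose disjoint $q$-element sets
$B_1,\dots,B_k$ in turn.  Let $R_i=T\setminus(B_1\cup\dots\cup B_i)$.
Let $e_i$ be a unit vector that is supported on $R_{i-1}$, has sum
zero, and is constant on $B_i$ and on $R_i$.  The vectors
$e_1,\dots,e_k$ are an orthonormal basis of the space $\mathcal V$ of
sum-zero functions that are constant on each of $B_1,\dots,B_k,R_k$.

Put $v_i=\pr_Ue_i$, $\Sigma_i=\sum_{j\leq i}v_jv_j^\top$, viewed as an
operator on $U$, and $z_i=(6k+2i)/N$.  We maintain
\[
    \lambda_{\max}(\Sigma_i)<z_i,\qquad\Psi_{z_i}(\Sigma_i)\leq N/2 .
\]
This holds for $i=0$.  Suppose that it holds for $i-1$, and let $B_i$
be a uniformly random $q$-subset of $R_{i-1}$.  The matrix
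$\mathbb E\,e_ie_i^\top$ is invariant under permutations of $R_{i-1}$,
annihilates constants and has trace one.  It is therefore
$(|R_{i-1}|-1)^{-1}$ times a projection, and so is at most $I/N$.  With
$\Xi$ formed from $\Sigma_{i-1}$, $z_{i-1}$ and $z_i$, we get
\[
    \mathbb E\,v_i^\top\Xi v_i\leq\frac{\Tr\Xi}{N}\leq1 .
\]
The quantity $v_i^\top\Xi v_i$ is a quadratic polynomial in
$\1_{B_i}$.  The method of conditional expectations thus finds a set
$B_i$ for which it is at most one, and the barrier lemma completes the
induction.  In the end,
\[
    \|\pr_Uv\|_2^2\leq\frac{8k}{N}\|v\|_2^2\leq\frac8{\sqrt\nu}\|v\|_2^2
    \qquad(v\in\mathcal V).
\]

Let $h=i$ on $B_i$, and distribute $R_k$ as evenly as possible among
the $k$ labels.  Write $g\circ h=v+v'$ with $v=\sum_ig(i)\1_{B_i}$.
Then $v\in\mathcal V$, $\|v\|_2^2\leq\nu\|g\|_2^2$ and
$\|v'\|_2^2\leq(\sqrt\nu+2)\|g\|_2^2$.  The bound
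$\|\pr_U(g\circ h)\|_2^2\leq2\|\pr_Uv\|_2^2+2\|v'\|_2^2$ finishes the
proof.
\end{proof}

\subsection{Levels and anchors}

Let $r\geq3$ be a universal integer, to be fixed in the proof of
Theorem~\ref{thm:bounded}, and put $n_0:=2^{10}r\ell$.  If
$n\leq2n_0$, we shall use the partition with one block.  Assume that
$n>2n_0$ and define the \emph{levels}
\[
    I_0:=[n_0],\qquad I_j:=(2^{j-1}n_0,2^jn_0],\quad 1\leq j\leq L .
\]
Here $I_L$ is the last nonempty level and may be incomplete.  There are
$L+1\leq\ell$ levels.

\begin{lemma}[Anchors]
\label{lem:anchors}
One can find in polynomial time sets $Z_j\subset I_j$, for
$1\leq j<L$, with $|Z_j|=2^{-10}|I_j|$ and the following properties.
Writing $Z=\bigcup_jZ_j$, $Y=\X\setminus Z$ and $Y_j=Y\cap I_j$,
\begin{align}
    c(z,Y)&\geq\tfrac12d(z)&&(z\in Z),\label{eq:anchor-escape}\\
    c(Y_i,Y_j)&\geq\tfrac12c(I_i,I_j)&&(0\leq i,j\leq L).
    \label{eq:anchor-thin}
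\end{align}
\end{lemma}

\begin{proof}
We use a rounding argument of the type introduced by \citet{BF}.  Given
$m$ nonnegative measures on a finite set $F$, there is a subset with at
least $|F|/4-m$ elements that carries at most a quarter of each
measure.  To find it, start from the point $\frac14\1$ of $[0,1]^F$.
While more than $m$ coordinates are fractional, move these coordinates
in a direction that preserves the $m$ integrals and does not decrease
the coordinate sum, until one more of them reaches $0$ or $1$.
Finally, round down.

Let $W(x,y)=c(x,y)/d(x)$, a stochastic matrix with zero diagonal.  For
$1\leq j<L$, choose $F_j\subset I_j$ with $|F_j|=|I_j|/32$ and
$W(F_j,F_j)\leq|F_j|/32$.  A uniformly random subset of this size
satisfies the inequality in expectation, so conditional expectations
find one.

Initialize $S_j=F_j$ for all $j$.  Then, for $j=1,\dots,L-1$ in turn,
shrink $S_j$ so that each of
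\[
    c(S_j,I_i)\quad(0\leq i\leq L),\qquad
    W(S_j,S_i),\ W(S_i,S_j)\quad(1\leq i<L,\ i\neq j)
\]
drops to at most a quarter of its current value.  These are at most
$3\ell$ measures of $S_j$, so we can keep $|S_j|\geq|F_j|/4-3\ell$.  At
the end, $W(S_j,S_i)\leq W(F_j,F_i)/16$ for $i\neq j$.  With
$S=\bigcup_iS_i$, this gives $W(S_j,S)\leq3|F_j|/32$.  Hence at most
$3|F_j|/16$ states $z\in S_j$ have $W(z,S)>1/2$.  The number of other
states of $S_j$ is at least
\[
    |F_j|/16-3\ell=2^{-9}|I_j|-3\ell\geq2^{-10}|I_j| .
\]
Choose $Z_j$ among these.  Then \eqref{eq:anchor-escape} holds.
Moreover, $c(Z_j,I_i)\leq c(I_j,I_i)/4$ for all $i$ and $j$, which
implies \eqref{eq:anchor-thin}.
\end{proof}

\subsection{The level sweep algorithm}

Fix $\eps:=2^{-9}$.  For $2\leq j\leq L$, put
$k_j:=|Z_{j-1}|/r=2^{j-2}\ell$ and $t_j:=\max_{I_j}d$.  Call $y\in Y$
\emph{active} if $c(y,Y)\geq d(y)/4$.

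We divide each $Y_j$ with $j\geq2$ into \emph{batches}.  First classify
its states by whether they are active and by the number
$\tau\in\{t_j,t_j/2,t_j/4,\dots\}$ with $\tau/2<d(y)\leq\tau$.  Then
color each class with $2/\eps$ colors, so that every state has
conductance at most $\eps\tau$ to its own color within the class.  Such
a coloring is found by moving any violating state to a color to which
its conductance is at most $\eps\tau/2$.  Each move lowers the total
monochromatic conductance by at least $\eps\tau/2$, so there are $O(n)$
moves.  The nonempty color classes are the batches.  Writing $\tau_T$
for the value of $\tau$ on a batch $T$, we have
\begin{equation}
    \frac{\tau_T}2<d(y)\leq\tau_T,\quad c(y,T)\leq\eps\tau_T\quad(y\in T),
    \qquad
    \sum_{T\subseteq Y_j}\tau_T\leq\frac{8t_j}{\eps}.
    \label{eq:batches}
\end{equation}

Order the batches so that their levels are nondecreasing.  Each
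$y\in Y_j$ will receive a label $h(y)\in[k_j]$.  Suppose that the union
$Y_{<T}$ of the batches preceding $T\subseteq Y_j$ has been labelled.
Given numbers $m_0,\dots,m_L$ and vectors $g_i\in\mathbb R^{k_i}$, let
$M=m_i$ on $I_i$ and $u=g_i\circ h$ on $Y_i\cap Y_{<T}$.  Define
\begin{equation}
    \psi_T(y):=\sum_{x\in Y}c(x,y)\bigl(M(y)-M(x)\bigr)
    -\sum_{x\in Y_{<T}}c(x,y)u(x),\qquad y\in T .
    \label{eq:psi}
\end{equation}
This is linear in $(m_0,\dots,m_L,g_2,\dots,g_j)$.  As these parameters
vary, $\psi_T$ ranges over a subspace $U_T\subseteq\mathbb R^T$ with
$\dim U_T\leq\ell+2k_j\leq3k_j$.

\begin{algorithm}[H]
\caption{Level sweep}
\label{alg:sweep}
\begin{enumerate}
\item If $n\leq2n_0$, return the single block $B_0=\X$.  Otherwise
compute the anchors and batches.  For $2\leq j\leq L$, split $Z_{j-1}$
arbitrarily into groups $H_{j,1},\dots,H_{j,k_j}$ of size $r$.
\item \emph{Assignment.}  For each batch $T\subseteq Y_j$ in order,
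define $h$ on $T$ by Lemma~\ref{lem:assignment} with $k=k_j$ and
$U=U_T$.  Permute the labels on $T$ so that its larger fibers receive
the labels used least so far in $Y_j$.
\item Return the partition $\cB$ consisting of the \emph{root}
$B_0=I_0\cup Y_1$ and the blocks
$H_{j,i}\cup\{y\in Y_j:h(y)=i\}$.
\end{enumerate}
\end{algorithm}

Permuting the labels does not affect the conclusion of
Lemma~\ref{lem:assignment}.

\subsection{Guarantee for the level sweep}

\begin{theorem}[Emulation of the slice form]
\label{thm:bounded}
For a suitable universal $r$, put $r_0:=2^{12}r$.  The root of $\cB$
contains state $1$ and has at most $r_0\ell$ states, and every other
block has at most $r_0$ states.  Every $f$ that is constant on the
blocks of $\cB$ satisfies
\[
    \cS^d(f)\lesssim\E_P(f).
\]
\end{theorem}

\begin{proof}
We may assume that $n>2n_0$.  The root has at most $2n_0$ states.  The
fibers of $h$ on $Y_j$ differ in size by at most one, and
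$|Y_j|/k_j\leq2^{11}r$.  This gives the size bounds.

Let $f$ be block-constant.  Denote its value on the root by $m_0=m_1$.
Write its value on the block containing $H_{j,i}$ as $m_j+g_j(i)$,
where $\sum_ig_j(i)=0$.  Put $M=m_j$ on $I_j$ and $u=f-M$.  Then $u=0$
on $Y_0\cup Y_1$, and for $2\leq j\leq L$,
\begin{equation}
    u=g_j\circ h\ \text{ on }Y_j,
    \qquad
    u=g_j(i)+m_j-m_{j-1}\ \text{ on }H_{j,i}.
    \label{eq:u}
\end{equation}
Write $u_T$ for the restriction of $u$ to a batch $T$, and set
\[
    X:=\sum_{j=2}^L\sum_{T\subseteq Y_j}\tau_T\frac{|T|}{k_j}\|g_j\|_2^2,
    \qquad
    D:=\sum_{j=2}^Lt_j\|g_j\|_2^2,
    \qquad
    Q:=\sum_{y\in Y}c(y,Y)u(y)^2 .
\]
In Steps 1--3, the implied constants do not depend on $r$.

\emph{Step 1: the diagonal terms.}  For $T\subseteq Y_j$, the number
$\|u_T\|_2^2$ lies within $\|g_j\|_2^2$ of $(|T|/k_j)\|g_j\|_2^2$.  By
\eqref{eq:batches},
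\begin{equation}
    \sum_{y\in Y}d(y)u(y)^2\leq\sum_T\tau_T\|u_T\|_2^2\leq X+O(D).
    \label{eq:upper-X}
\end{equation}
By \eqref{eq:anchor-thin}, $c(Y_j,Y)\geq d(I_j)/2$.  Inactive states
contribute at most $d(I_j)/4$ to this quantity.  Hence
\[
    \sum_{T\subseteq Y_j\text{ active}}\tau_T|T|\geq\frac{d(I_j)}4
    \geq\frac18\sum_{T\subseteq Y_j}\tau_T|T| .
\]
Since $c(y,Y)\geq\tau_T/8$ on an active batch,
\begin{equation}
    Q\geq X/64-O(D).
    \label{eq:lower-X}
\end{equation}

\emph{Step 2: the cross terms.}  Let $\E_Y$ be the energy of the
conductances $c$ restricted to $Y\times Y$, so that $\E_Y\leq\E_P$.
Expanding $f=M+u$ gives
\begin{equation}
    \E_Y(f)=\E_Y(M)+Q+2\sum_T\langle\psi_T,u_T\rangle
    -\sum_T\sum_{x,y\in T}c(x,y)u(x)u(y),
    \label{eq:expansion}
\end{equation}
where $\psi_T$ is given by \eqref{eq:psi} and the inner product is
Euclidean.  By \eqref{eq:batches} and \eqref{eq:upper-X}, the last
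double sum is at most
\[
    \sum_T\sum_{y\in T}c(y,T)u(y)^2\leq\eps X+O(D).
\]
Cauchy--Schwarz gives
$\psi_T(y)^2\leq2\tau_T\sum_{x\in Y}c(x,y)[(M(y)-M(x))^2+u(x)^2]$, so
\[
    \sum_T\tau_T^{-1}\|\psi_T\|_2^2\leq4\E_Y(M)+2Q .
\]
Since $18\sqrt\nu+4\leq\eps^2\nu+85\eps^{-2}$,
Lemma~\ref{lem:assignment} and \eqref{eq:batches} give
\[
    \sum_T\tau_T\|\pr_{U_T}u_T\|_2^2\leq\eps^2X+O(D).
\]
Now $\psi_T\in U_T$, and therefore
\[
    2|\langle\psi_T,u_T\rangle|\leq\frac{\eps}{\tau_T}\|\psi_T\|_2^2
    +\frac{\tau_T}{\eps}\|\pr_{U_T}u_T\|_2^2 .
\]
Inserting these bounds into \eqref{eq:expansion} and using
\eqref{eq:lower-X}, we obtain
\begin{equation}
\begin{split}
    \E_P(f)&\geq(1-4\eps)\E_Y(M)+(1-2\eps)Q-2\eps X-O(D)\\
    &\geq\tfrac12\E_Y(M)+\tfrac1{256}X-O(D).
\end{split}
    \label{eq:energy-lower}
\end{equation}

\emph{Step 3: the anchors.}  As $M$ is constant on levels,
\eqref{eq:anchor-thin} gives $\E_P(M)\leq2\E_Y(M)$.  By
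\eqref{eq:anchor-escape},
\[
    \sum_{z\in Z}d(z)u(z)^2
    \leq4\sum_{z\in Z,\,y\in Y}c(z,y)\bigl[(u(z)-u(y))^2+u(y)^2\bigr]
    \leq4\E_P(u)+4\sum_{y\in Y}d(y)u(y)^2 .
\]
Also $\E_P(u)\leq2\E_P(f)+2\E_P(M)$.  Together with \eqref{eq:upper-X}
and \eqref{eq:energy-lower}, this yields
\[
    \|u\|_d^2\leq C_1\bigl(\E_P(f)+D\bigr),
\]
where $C_1$ is universal and independent of $r$.  On the other hand,
$d\geq t_j$ on $Z_{j-1}$ and $g_j$ has sum zero.  Hence \eqref{eq:u}
gives $\sum_{z\in Z_{j-1}}d(z)u(z)^2\geq rt_j\|g_j\|_2^2$, so that
$D\leq\|u\|_d^2/r$.  We now fix an integer $r\geq\max\{3,2C_1\}$ and
conclude that
\begin{equation}
    \|u\|_d^2\leq2C_1\E_P(f).
    \label{eq:u-bound}
\end{equation}

\emph{Step 4: the slice form.}  Let $p\in I_j$.  Then
\[
    V^1_{[p]}(f)\leq2\sum_{x\leq p}u(x)^2+2\sum_{i<j}|I_i|(m_j-m_i)^2 .
\]
Put $\alpha_i=|I_i|^{1/2}|m_{i+1}-m_i|$, so that $\alpha_0=0$.  For
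$1\leq i<j$, \eqref{eq:u} shows that $m_{i+1}-m_i$ is the unweighted
mean of $u$ on $Z_i\subseteq[p]$.  Thus
$\sum_{i<j}\alpha_i^2\leq2^{10}\sum_{x\leq p}u(x)^2$.  Moreover,
\[
    |I_i|^{1/2}|m_j-m_i|\leq\sum_{i'=i}^{j-1}2^{(1+i-i')/2}\alpha_{i'} .
\]
Young's convolution inequality now gives
$V^1_{[p]}(f)\lesssim\sum_{x\leq p}u(x)^2$.  Multiply by $d(p)-d(p+1)$
and sum over $p$.  By \eqref{eq:slice}, $\cS^d(f)\lesssim\|u\|_d^2$,
and \eqref{eq:u-bound} completes the proof.
\end{proof}

\subsection{Contrast with spectral rounding}

The spectral sweeps of \citet{CW} try to align the block-constant
subspace with a bottom eigenspace, and their guarantees depend on how
well this can be done.  The level sweep computes no eigenfunctions.  It
only asks that, on each batch, the block-constant fluctuations be
nearly orthogonal to one subspace of small dimension.
Lemma~\ref{lem:assignment} provides this for every chain, so no
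eigengap or rounding error enters Theorem~\ref{thm:bounded}.

\section{The case of general \texorpdfstring{$b$}{b}}
\label{sec:general}

The remaining argument uses only the weights.  We bound the envelope
$\cM_b^w$ by an explicit quadratic form, realize that form with four
partitions, and then combine the four partitions with $\cB$.

\subsection{An explicit form that dominates the envelope}

Let $w$ be a nonincreasing weight and let $b\geq2$ be an integer.  Put
$N_a:=\ell b^a$ for $a\geq0$.  Define the \emph{cells}
\[
    J_1:=[N_1],\qquad J_a:=(N_{a-1},N_a],\quad2\leq a\leq a_*,
\]
where $J_{a_*}$ is the last nonempty cell.  For $1\leq a<a_*$, define
\begin{equation}
    \phi_a:=\min_{m\in\mathbb N:\ N_{a-1}\leq m\leq N_a}w\bigl((m,bm]\bigr).
    \label{eq:phi}
\end{equation}
Let $\bar f_a$ be the $w$-weighted mean of $f$ on $J_a$, and let
$\bar f$ be the function equal to $\bar f_a$ on $J_a$.  With
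$\nabla_a:=\bar f_{a+1}-\bar f_a$, set
\[
    \cH_b^w(f):=\|f-\bar f\|_w^2+\sum_{a<a_*}\phi_a\nabla_a^2 .
\]

\begin{proposition}[Upper bound on the envelope]
\label{prop:upper}
For every $f$, $\cM_b^w(f)\lesssim\cH_b^w(f)$.
\end{proposition}

\begin{proof}
Since $J_1=[b\ell]$, Lemma~\ref{lem:basic}(d) with $K=1$ reduces the
claim to bounding $\E_\rho(f)$ for a $b$-sparse network $\rho$.  As
$\E_\rho(f-\bar f)\leq2\|f-\bar f\|_w^2$, it is enough to bound
$\E_\rho(\bar f)$.

Let $m$ attain the minimum in \eqref{eq:phi}, and note that
$m\leq N_a\leq bm$.  The states of $[m]$ have at most $bm$ neighbors.
Therefore
\[
    \rho\bigl([N_a],[N_a]^c\bigr)
    \leq w\bigl((m,N_a]\bigr)+w\bigl((N_a,N_a+bm]\bigr)
    \leq w\bigl((m,2bm]\bigr)\leq3\phi_a .
\]
For $i<a$ we also have $\rho(J_i,[N_{a+1}]^c)\leq bN_i\,w(N_{a+1})$,
whereas $\phi_a\geq\frac12N_a\,w(N_{a+1})$.  Together these estimates
give
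\[
    \rho\bigl(J_i,[N_{a+1}]^c\bigr)\leq4\cdot2^{i-a}\phi_a
    \qquad(i\leq a).
\]
For $i<j$, Cauchy--Schwarz yields
\[
    (\bar f_j-\bar f_i)^2\leq2\nabla_{j-1}^2
    +4\sum_{a=i}^{j-2}(a-i+1)^2\nabla_a^2 .
\]
Multiply by $\rho(J_i,J_j)$ and sum over $i<j$.  The resulting
coefficient of $\nabla_a^2$ is at most
$6\phi_a+16\phi_a\sum_{p\geq0}(p+1)^22^{-p}\lesssim\phi_a$.
\end{proof}

\subsection{Realization by four partitions}

\begin{proposition}[Four partitions]
\label{prop:four}
One can compute in polynomial time partitions $\cP_1,\dots,\cP_4$ whose
blocks have at most $2b$ elements, except for the block $J_1$ of
$\cP_1$, such that for every $f$,
\[
    \cH_b^w(f)\lesssim\cS^w(f)+\sum_{i=1}^4V^w_{\cP_i}(f).
\]
\end{proposition}

\begin{proof}
In each partition below, elements not assigned to a block are left as
singletons.

\emph{Within cells.}  Fix $a\geq2$ and put $p=\lceil N_{a-1}/2\rceil$.
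The interval $J_a':=(N_{a-1}-p,N_a]$ is contained in $J_{a-1}\cup J_a$.
Take as blocks its residue classes modulo $p$, each of which has at
most $2b$ elements.  Let $\cP_1$ consist of $J_1$ and the blocks for
odd $a$, and let $\cP_2$ consist of the blocks for even $a$.

On $J'_a$, let $\tilde f$ be the $w$-weighted block mean of $f$.  It
has period $p$; let $\mu$ be its unweighted mean over one period.  Cut
$J'_a$ into consecutive intervals $T_0,T_1,\dots$ of length $p$, the
last possibly shorter.  For $i\geq1$, monotonicity of $w$ and
periodicity give
\[
    \sum_{T_i}w\,(\tilde f-\mu)^2
    \leq\Bigl(\min_{T_{i-1}}w\Bigr)V^1_{T_{i-1}}(\tilde f)
    \leq2\Bigl(\min_{T_{i-1}}w\Bigr)V^1_{T_{i-1}}(f)
    +2\sum_{T_{i-1}}w\,(f-\tilde f)^2 .
\]
Since $J_a=\bigcup_{i\geq1}T_i$, it follows that
\[
    V^w_{J_a}(f)\leq6\sum_{J'_a}w\,(f-\tilde f)^2
    +4\sum_i\Bigl(\min_{T_i}w\Bigr)V^1_{T_i}(f).
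\]
Sum over $a$ of each parity and apply Lemma~\ref{lem:basic}(b).  This
gives
\begin{equation}
    \|f-\bar f\|_w^2\lesssim\cS^w(f)+V^w_{\cP_1}(f)+V^w_{\cP_2}(f).
    \label{eq:within}
\end{equation}

\emph{Between cells.}  Fix $a<a_*$.  For $x=N_a,N_a-1,\dots,N_{a-1}+1$
in turn, form a set $B_x$ by taking unused elements of $J_{a+1}$ in
increasing order.  Stop as soon as $w(B_x)\geq w(x)$, or $|B_x|=b$, or
$J_{a+1}$ is exhausted.  The blocks $\{x\}\cup B_x$ go into $\cP_3$ for
odd $a$ and into $\cP_4$ for even $a$.

Let $\theta_x=\min\{w(x),w(B_x)\}$ and $\Theta=\sum_x\theta_x$.  We
claim that $\Theta\geq\phi_a/3$.  By construction $w(B_x)\leq2w(x)$, so
$\theta_x\geq w(B_x)/2$.  If $J_{a+1}$ is exhausted, then
$\Theta\geq w(J_{a+1})/2\geq\phi_a/2$.  Otherwise let $m$ be the
largest $x$ with $w(B_x)<w(x)$, or $m=N_{a-1}$ if there is none.  As
the procedure advances, $w(x)$ does not decrease and the available
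weights do not increase.  Hence $|B_x|=b$ for all $x\in(N_{a-1},m]$,
and every element of $(N_a,bm]$ is used.  Thus
$\Theta\geq w((m,N_a])$ and $2\Theta\geq w((N_a,bm])$.  Adding the two
inequalities proves the claim.

For a block $B=\{x\}\cup B_x$ on which $f$ has weighted mean $t$,
\[
    \theta_x\nabla_a^2\leq2\sum_Bw\,(\bar f-t)^2
    \leq4\sum_Bw\,(f-\bar f)^2+4V_B^w(f).
\]
Summing over $x$ and $a$ gives
$\sum_a\phi_a\nabla_a^2\lesssim\|f-\bar f\|_w^2+V^w_{\cP_3}(f)
+V^w_{\cP_4}(f)$.  Now apply \eqref{eq:within}.
\end{proof}

\subsection{The merging algorithm}

A common coarsening of $\cB$ and four further partitions could have
very large blocks.  We avoid this by imposing the four partitions on
separate sets of representatives.  Label $\X$ by nonincreasing $d$
again, and put
\[
    s:=4r_0,\qquad b_0:=16r_0^2,\qquad
    \beta:=\lfloor b/(8r_0^2)\rfloor .
\]
For $b\geq b_0$ we have $\beta\geq2$ and $\beta\asymp b$.

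Call the non-root blocks of $\cB$ and the singletons of $B_0$
\emph{pieces}.  Let $1=x_1<x_2<\cdots$ be the smallest elements of the
pieces.  Each piece has at most $r_0$ states.  Hence, whenever
$r_0(k-1)+1\leq n$, the state $x_k$ exists and $x_k\leq r_0(k-1)+1$.

Cut $\X$ into \emph{runs} $R_j=((j-1)s,js]$, for
$1\leq j\leq\lceil n/s\rceil$.  The weight $\hat d(j):=d(R_j)$ is
nonincreasing.  For $i\in[4]$, define the representatives
\[
    \iota_i(1):=1,\qquad\iota_i(j):=x_{4j-7+i}\quad(j\geq2).
\]
Each map $\iota_i$ is injective, and $\iota_i(j)\leq\min R_j$.  Apart
from state $1$, all representatives lie in different pieces.

\begin{algorithm}[H]
\caption{Universal $b$-admissible partition}
\label{alg:merge}
\begin{enumerate}
\item Compute $\cB$ by Algorithm~\ref{alg:sweep}, and form the runs and
representatives.
\item Apply Proposition~\ref{prop:four} to the weight $\hat d$, with
$\beta$ in place of $b$, to obtain partitions $\cP_1,\dots,\cP_4$ of
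the run indices.
\item \emph{Merging.}  For each $i\in[4]$ and each block $S\in\cP_i$,
merge the blocks of $\cB$ that meet $\iota_i(S)$.  Return the resulting
partition $\widehat\cO_b$.
\end{enumerate}
\end{algorithm}

\subsection{Guarantee for the merging algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
All steps take polynomially many operations.  A non-root block of $\cB$
takes part in at most one merge.  The exceptional block of $\cP_1$
contains the index $1$, so its merge involves the root.  Thus every
final block not containing the root has at most $2\beta r_0\leq b$
states.  At most $|B_0|+3\leq2r_0\ell$ merges involve the root.  The
final block containing it therefore has at most
\[
    r_0\ell+2r_0\ell\cdot2\beta r_0+\beta\ell r_0\leq b\ell
\]
states.  Hence $\widehat\cO_b$ is $b$-admissible.

Suppose first that $f$ is constant on the blocks of $\widehat\cO_b$.
Put $f_i=f\circ\iota_i$, and let $F_i$ be the function on $\X$ equal to
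$f_i(j)$ on $R_j$.  Join each $x\in R_j$ to $\iota_i(j)$, omitting
loops.  This graph has degree at most $s+1$, and $\iota_i(j)\leq x$.
Lemma~\ref{lem:basic}(a) gives
\begin{equation}
    \|f-F_i\|_d^2\lesssim\cS^d(f).
    \label{eq:transport}
\end{equation}
The function $f_i$ is constant on the blocks of $\cP_i$, so
\[
    V^{\hat d}_{\cP_i}(f_1)\leq\|F_1-F_i\|_d^2\lesssim\cS^d(f).
\]
Since $\hat d(j)\leq s\,d(\iota_1(j))$, the map $\iota_1$ embeds
$\{\hat d>t\}$ into $\{d>t/s\}$.  Hence
$\cS^{\hat d}(f_1)\leq s\,\cS^d(f)$.  Proposition~\ref{prop:four} now
shows that $\cH^{\hat d}_\beta(f_1)\lesssim\cS^d(f)$.

Summing a $b$-sparse network for $d$ over pairs of distinct runs
produces an $sb$-sparse network for $\hat d$.  Also, a set of at most
$b\ell$ states meets at most $b\ell$ runs.  By
Lemma~\ref{lem:basic}(d) and Proposition~\ref{prop:upper},
\[
    \cM_b^d(F_1)\leq\cM^{\hat d}_{sb}(f_1)
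    \lesssim\cM^{\hat d}_\beta(f_1)
    \lesssim\cH^{\hat d}_\beta(f_1)\lesssim\cS^d(f).
\]
With \eqref{eq:transport}, this gives $\cM_b^d(f)\lesssim\cS^d(f)$.
Since $\widehat\cO_b$ coarsens $\cB$, Theorem~\ref{thm:bounded} yields
$\cS^d(f)+\cM_b^d(f)\lesssim\E_P(f)$.

For arbitrary $f$, apply this bound to $Gf$, where
$G=G_{\widehat\cO_b}$.  Using $d\leq\pi$ and \eqref{eq:A-GPG},
\[
    \cS^d(f)+\cM_b^d(f)\lesssim\E_P(Gf)+\|f-Gf\|_\pi^2
    \lesssim\E_{\widehat A_b}(f).
\]
This is \eqref{eq:main-d}.  Since $\delta\pi\leq d$ and
$\E_P\leq2\E_{\widehat A_b}$, we deduce that
\begin{equation}
    \E_P+\cS^\pi+\cM_b^\pi\lesssim\delta^{-1}\E_{\widehat A_b}.
    \label{eq:main-pi}
\end{equation}
In each of the four cases, $\E_R$ is at most a universal multiple of
the left side.  For (i), use \eqref{eq:A-GPG} and
Lemma~\ref{lem:basic}(c).  For (ii), the off-diagonal part of
$\pi(x)R(x,y)$ is a $b$-sparse network for $\pi$.  Case (iii) is
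immediate.  For (iv), Lemma~\ref{lem:basic}(b) gives
$V_\cO^\pi\leq2\cS^\pi$.  Mixtures follow by linearity.
\end{proof}

\section{Optimal rates of convergence}
\label{sec:rates}

\subsection{Simultaneous optimality and cost}

For an irreducible $\pi$-reversible kernel $R$, let
$\alpha(R)=\inf_f\E_R(f)/\operatorname{Ent}_\pi(f^2)$ be its
log-Sobolev constant.  Let $\sigma_R^2(f)$ be the asymptotic variance
of the ergodic averages of $f$.

\begin{corollary}[One partition for all criteria]
\label{cor:criteria}
Let $R$ be an irreducible kernel covered by Theorem~\ref{thm:main}.
Then
\[
    \gap(\widehat A_b)\gtrsim\delta\gap(R),\qquad
    \alpha(\widehat A_b)\gtrsim\delta\,\alpha(R),\qquad
    \sigma^2_{\widehat A_b}(f)\lesssim
    \frac{\sigma_R^2(f)+\Var_\pi(f)}{\delta}
\]
for all $f$.  The same bounds hold for $\widehat A_{b_0}$ with $\delta$
replaced by $\delta/b$.
\end{corollary}

\begin{proof}
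Use \eqref{eq:main} and the standard variational formula
\[
    \sigma_R^2(f)+\Var_\pi(f)
    =2\sup_g\{2\operatorname{Cov}_\pi(f,g)-\E_R(g)\}.
\]
For the last assertion, combine \eqref{eq:main-pi} at $b_0$ with the
bound $\cM_b^\pi\lesssim b\,\cM_{b_0}^\pi$ from
Lemma~\ref{lem:basic}(d).
\end{proof}

Thus, if a step with blocks of size $b$ is charged $b$ units of work,
the constant block size $b_0$ is already optimal per unit of work,
within a factor $O(1/\delta)$.

\subsection{The best attainable spectral gap}

For the rest of this section, label the states so that $\pi$ is
nonincreasing, and form $J_a$ and $\phi_a$ from $w=\pi$.  Define
\[
    \Gamma_b:=\max_{\cO\ b\text{-admissible}}\gap(A_\cO),
    \qquad
    \gamma_b:=\min\Bigl\{1,\
    \min_v\frac{\E_P(v)+\cH_b^\pi(v)}{\Var_\pi(v)}\Bigr\},
\]
where $v$ ranges over the nonconstant functions that are constant on
cells.  The inner minimum is the gap of a continuous-time chain on at
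most $\ell$ states.  This chain is obtained by projecting $P$ onto the
cells and adding the conductance $\phi_a$ between $J_a$ and $J_{a+1}$.
Also put
\[
    \kappa_b:=\max_{1\leq i\leq j<a_*}\
    \pi\bigl([N_i]\bigr)\,\pi\bigl((N_j,n]\bigr)\sum_{a=i}^j\frac1{\phi_a}.
\]
If there is only one cell, set $\gamma_b=1$ and $\kappa_b=0$.

\begin{theorem}[Optimal spectral gap]
\label{thm:gap}
For every $b\geq b_0$,
\[
    \delta\gamma_b\lesssim\gap(\widehat A_b)\leq\Gamma_b\lesssim\gamma_b,
    \qquad
    \gamma_b^{-1}\leq1+8\kappa_b .
\]
If $P$ has degree at most $b$, then $\gamma_b^{-1}\asymp1+\kappa_b$.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:four}, Lemma~\ref{lem:basic}(c,d) and
\eqref{eq:main-pi} give
\[
    \cH_b^\pi\lesssim\cS^\pi+\cM^\pi_{2b}
    \lesssim\delta^{-1}\E_{\widehat A_b}.
\]
Since $\Var_\pi(f)=\|f-\bar f\|_\pi^2+\Var_\pi(\bar f)$,
\[
    \gamma_b\Var_\pi(f)\leq\E_P(\bar f)+\cH_b^\pi(f)
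    \leq2\E_P(f)+5\cH_b^\pi(f)\lesssim\delta^{-1}\E_{\widehat A_b}(f).
\]
This proves the lower bound on $\gap(\widehat A_b)$.  For
$b$-admissible $\cO$, Lemma~\ref{lem:basic}(c) and
Proposition~\ref{prop:upper} give $\E_{A_\cO}\lesssim\E_P+\cH_b^\pi$.
Testing on cell-constant functions, and using $\gap(A_\cO)\leq2$,
proves $\Gamma_b\lesssim\gamma_b$.

Suppose that there are at least two cells, and let
$\lambda=\min_v\cH_b^\pi(v)/\Var_\pi(v)$.  We claim that
$\kappa_b\leq\lambda^{-1}\leq8\kappa_b$.  For the first inequality,
take $v=0$ on $[N_i]$ and $v=1$ on $(N_j,n]$, with increments
proportional to $1/\phi_a$ in between.  For the second, we use the
discrete Hardy inequality \citep{Miclo}: for positive sequences $\mu_a$
and $\varphi_a$, and for $v_0=0$,
\[
    \sum_{a\geq1}\mu_av_a^2\leq4B\sum_{a\geq0}\varphi_a(v_{a+1}-v_a)^2,
    \qquad
    B=\max_j\Bigl(\sum_{a>j}\mu_a\Bigr)\Bigl(\sum_{a\leq j}\varphi_a^{-1}\Bigr).
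\]
Apply it on each side of a cell that contains a median of $\pi$.  On
both sides $B\leq2\kappa_b$, which proves the claim.

We always have $\gamma_b\geq\min\{1,\lambda\}$.  If $P$ has degree at
most $b$, then $\E_P\leq\cM_b^\pi\lesssim\cH_b^\pi$, and so
$\gamma_b\asymp\min\{1,\lambda\}$.
\end{proof}

For $P$ of degree at most $b$ with $\delta$ bounded below, the optimal
relaxation time is therefore of order $1+\kappa_b$.  This number
depends only on $b$ and the sorted values of $\pi$.

The theorem also controls the repeatedly applied kernel $GP$, where
$G=G_{\widehat\cO_b}$.  Suppose that $P$ is positive semidefinite, as
lazy and heat-bath chains are.  Then so is $GPG$, and
$(GP)^{t+1}=(GPG)^tP$ for $t\geq1$.  The usual spectral bound and
\eqref{eq:A-GPG} give
\[
    \bigl\|(GP)^{t+1}(x,\cdot)-\pi\bigr\|_{\mathrm{TV}}
    \leq\frac{1}{2\sqrt{\pi(x)}}\,e^{-c_0\delta\gamma_bt}
\]
for a universal $c_0>0$.

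\subsection{Which targets can be sampled rapidly}

Define
\[
    \Phi(\pi):=\min_{1\leq m<n}
    \frac{\pi\bigl((m,2m]\bigr)}{\pi([m])\,\pi\bigl((m,n]\bigr)} .
\]

\begin{corollary}[Criterion for rapid averaging]
\label{cor:criterion}
For every $P$, $\gap(\widehat A_{b_0})\gtrsim\delta\,\Phi(\pi)/\ell$.
Conversely, if $P$ has degree $\Delta$ and all blocks of $\cO$ have at
most $B$ states, then $\gap(A_\cO)\leq(\Delta+B)\Phi(\pi)$.
\end{corollary}

\begin{proof}
Take $b=b_0$, and let $m$ attain the minimum in \eqref{eq:phi}.  Then
$\pi([N_a])\leq b_0\pi([m])$, $\pi((N_a,n])\leq\pi((m,n])$ and
$\phi_a\geq\pi((m,2m])$.  Hence
\[
    \kappa_{b_0}\leq\sum_{a<a_*}\frac{\pi([N_a])\,\pi((N_a,n])}{\phi_a}
    \leq\frac{b_0\ell}{\Phi(\pi)} .
\]
Taking $m=n-1$ shows that $\Phi(\pi)\leq2$, so Theorem~\ref{thm:gap}
gives the first claim.  For the second, $A_\cO$ can move from $[m]$ to
at most $(\Delta+B)m$ states outside $[m]$.  Their total mass is at
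most $(\Delta+B)\pi((m,2m])$.  Now test the gap with $\1_{[m]}$.
\end{proof}

Consider a family of spin systems for which $\ell$, $\Delta$ and
$1/\delta$ are polynomial in the number of spins.  By
Corollary~\ref{cor:criterion}, the following are equivalent:
\begin{itemize}
\item some partition with blocks of polynomial size gives a polynomial
relaxation time;
\item some $b_0$-admissible partition gives a polynomial relaxation
time;
\item $1/\Phi(\pi)$ is polynomially bounded.
\end{itemize}

The only obstruction is thus a bottleneck in the distribution of the
energy $-\log\pi$.  For example, suppose that $\{\pi>t\}$ and its
complement both have mass at least $p$, while
$\{t/K<\pi\leq t\}$ has mass at most $\eta$.  Taking
$m=|\{\pi>t\}|\leq1/t$ gives $\Phi(\pi)\leq(\eta+1/K)/p^2$.  This is
the pattern of phase coexistence at a first-order transition.
\citet{GJ} used such coexistence to prove slow mixing of the
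Swendsen--Wang chain.

\section{Sharpness and limitations}
\label{sec:limitations}

The factor $1/\delta$ in \eqref{eq:main} has the right order.  Let
$\pi$ be uniform, let $P=(1-\eta)I+\eta\Pi$, where every row of $\Pi$
is $\pi$, and suppose that $n>3b\ell$.  Then $\delta\asymp\eta$.  Every
$b$-admissible $\cO$ has a union of blocks $S$ with
$1/3\leq\pi(S)\leq2/3$, and $\E_{A_\cO}(\1_S)\leq\eta/8$.  Pairing as
many states of $S$ as possible with states of $S^c$ gives a partition
$\cO'$ with $\E_{A_{\cO'}}(\1_S)\geq1/12$.

The exceptional block is needed too.

\begin{proposition}[Necessity of a logarithmic block]
\label{prop:exception}
Let $2\leq b\leq m$ and $K\geq2$ be integers.  There is an ergodic
reversible chain with $\delta=1/2$ on at most $6mK^{3m}$ states with
the following property.  Suppose that all blocks of $\cO$ have at most
$b$ states, except for one with at most $m$.  Then there are a
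partition $\cO'$ into singletons and pairs and a nonconstant $f$ such
that
\[
    \E_{A_\cO}(f)\leq\frac{12b}{K}\,\E_{A_{\cO'}}(f).
\]
\end{proposition}

\begin{proof}
Take $p=3m$ stars.  Star $i$ has $pK^i$ leaves, each joined to its
center with conductance $1/(pK^i)$.  Join the centers in a path with
conductances $1/K$.  Let $P$ be the $\frac12$-lazy walk on this
network, and let $\Lambda$ be the sum of the weighted degrees.

A block of $\cO$ contains at most $m$ centers.  We can therefore color
the stars $0$ and $1$, using each color at least $m$ times, so that
centers in the same block have the same color.  List the centers first
and then the leaves, in order of their stars.  On each block, let $f$
be the color of the star to which its first state belongs.

The value of $f$ at a leaf of star $i$ can differ from its value at the
center only if the block of that leaf contains a center or a leaf of an
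earlier star.  There are at most $2pK^{i-1}$ such earlier states.
Their blocks contain at most $2bpK^{i-1}+m\leq3bpK^{i-1}$ states in
total.  Including the path, the edges across which $f$ changes have
total conductance at most $4bp/K$.  Hence
$\E_{A_\cO}(f)=\E_P(f)/2\leq3bm/(K\Lambda)$.

Let $\cO'$ pair $m$ centers of color $0$ with $m$ centers of color $1$.
Every center has mass at least $1/\Lambda$, so
$\E_{A_{\cO'}}(f)\geq m/(4\Lambda)$.
\end{proof}

Fixing $b$, taking $K$ to be a large constant and letting $m$ grow
shows that Theorem~\ref{thm:main} fails if $\ell$ is replaced by
$o(\log n)$ in the definition of admissibility.

The results have three limitations.  First, the constants have not been
optimized, and the value of $b_0$ given by the proof is far too large
for practical use.  Second, like the spectral sweeps of \citet{CW}, the
construction reads the whole transition matrix.  On an exponentially
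large space it shows which accelerations exist, but it does not provide
a short description of the partition.  Third, the example above shows
that the factor $1/\delta$ is needed for domination of all Dirichlet
forms at once.  We do not know whether the optimal spectral gap alone
can be approximated within a constant factor when $\delta$ is small.

\end{document}
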